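# Limit Laws for Heavy-Tailed NGG-Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed models are mostly used to assess large maxima and large sums, yet the limit laws of these statistics appear not to have been studied for distributions drawn from a normalized generalized gamma (NGG) process. Our first contribution concerns maxima. We show that a discrete prior with independent, identically distributed atoms almost surely fails to have a regularly varying tail, which corrects a published claim. Instead, almost every NGG draw with positive discount has *every* nondegenerate distribution as a subsequential limit of its normalized maxima, whereas a Dirichlet process draw has exactly the two-point distributions. Our second contribution is a complete description of the subsequential limits of sums from heavy-tailed NGG-mixtures. An integral test gives the largest number of jump scales in a limit. This number can be zero, infinite, or any integer in between. In particular, an NGG process with Cauchy centering and discount above 1/2 is almost surely one of Doeblin's universal laws. For multivariate mixtures, every extreme value copula arises as a limit.

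## 1 Introduction

An insurer cares about the largest claim in a portfolio and about the total of all claims. When claims have a regularly varying tail, classical theory describes both: maxima are asymptotically Fréchet, and sums are asymptotically stable. These two facts are a large part of why heavy-tailed models are useful.

The normalized generalized gamma (NGG) process of Lijoi et al. (2007) has been put forward by Palacios Ramírez et al. (2025) as a prior for heavy-tailed distributions. For a draw $G$ with discount $D\in(0,1)$ and centering distribution $G_0$, they derive almost sure envelopes for the tail $\bar G=1-G$, which give

$$\bar G(y)=\bar G_0(y)^{\{1+o(1)\}/D}. \tag{1}$$

Thus polynomial tails stay polynomial, unlike under the Dirichlet process (DP; Doss and Sellke, 1982). They build scale mixtures on this property, and they ask which other random probability measures preserve regular variation. Related work includes Li et al. (2019) and Nieto-Barajas (2026).

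Envelopes describe the size of a tail, but limit theorems depend on its shape. We therefore ask: *which limit laws do maxima and sums obey when the data come from one draw of a heavy-tailed NGG-mixture?*

Our first contribution answers this for maxima. Palacios Ramírez et al. infer from (1) that $G$ is regularly varying whenever $G_0$ is, which would make the limit Fréchet. We show that this conclusion fails with probability one, for the NGG process and for every other choice of weights. We then identify all subsequential limits. They are the two-point laws for the DP and all nondegenerate laws for $D>0$, and an integral test on the Laplace exponent covers the priors in between.

Our second contribution answers it for sums, for $G$ itself and for its mixtures with light-tailed kernels. Let $\alpha_0$ be the tail index of $G_0$. If $\alpha_0>2D$, the central limit theorem holds. If $\alpha_0<2D$, every infinitely divisible law compatible with the kernel is a limit. On the boundary $\alpha_0=2D$ there is an infinite hierarchy of intermediate regimes, again separated by an integral test. The stable process with $D=1/2$ and standard Pareto centering, which Palacios Ramírez et al. use for illustration, lies on this boundary.

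Distributions that attain all possible limits are called universal. They were constructed by Doeblin (1940) for sums and by Green (1976) for maxima; see also Feller (1971, Section XVII.9). Those examples were designed for the purpose, whereas ours are typical draws from priors in routine use. Leonetti and Khorrami Chokami (2022) show that maximum domains of attraction are small in the sense of Baire category, which does not determine their probability under a prior.

The closest probabilistic precedents concern random environments. Peterson and Samorodnitsky (2013) study random walks whose limit law varies along subsequences in a fixed environment. Croydon and Muirhead (2017) find an integer hierarchy, caused by clusters of near-records, for trap models and for sums of slowly varying variables. The same mechanism underlies our hierarchies, although the objects differ, and our tests identify the whole set of limits with no boundary cases left open.

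We use the following terminology. A tail is regularly varying with index $\alpha$, written $\bar F\in\mathrm{RV}_{-\alpha}$, if $\bar F(ty)/\bar F(y)\to t^{-\alpha}$ as $y\to\infty$ for every $t>0$. For $Y_1,Y_2,\dots$ independent with law $F$, let $\mathrm{Max}(F)$ and $\mathrm{Sum}(F)$ be the sets of nondegenerate weak limits of

$$\frac{\max(Y_1,\dots,Y_{n_k})-b_k}{a_k}\qquad\text{and}\qquad\frac{Y_1+\dots+Y_{n_k}-b_k}{a_k},$$

respectively, over all sequences $n_k\to\infty$, $a_k>0$ and $b_k\in\mathbb R$. Both sets are invariant under changes of location and scale. By a diagonal argument, both are closed under weak convergence to a nondegenerate law. We write $f\asymp g$ if $f/g$ is eventually bounded away from $0$ and $\infty$.

Section 2 states the results for maxima and sums. Section 3 treats multivariate mixtures and posterior draws, and Section 4 concludes. All proofs are in the Appendix.

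## 2 Limit laws for NGG-mixture models

### 2.1 On the maxima of the NGG process

**Poisson representation**: Throughout, $G_0$ has no atoms. Let $\nu$ be an infinite measure on $(0,\infty)$ with $\int\min(1,u)\,\nu(\mathrm du)<\infty$, and let $N$ be a Poisson process with intensity $\nu(\mathrm du)\,G_0(\mathrm dv)$. Define

$$\mu=\sum_{(u,v)\in N}u\,\delta_v,\qquad G=\frac{\mu}{\|\mu\|},\qquad \Phi(\lambda)=\int_0^\infty(1-e^{-\lambda u})\,\nu(\mathrm du), \tag{2}$$

where $\|\mu\|$ is the total mass (Regazzini et al., 2003). We call $u$ the weight of a point and $v$ its location. The DP corresponds to $\nu(\mathrm du)=Mu^{-1}e^{-u}\mathrm du$. Following Palacios Ramírez et al., we write NGG-$\mathcal N$ for the case

$$\nu(\mathrm du)=\frac{MD}{\Gamma(1-D)}\,u^{-1-D}e^{-\tau u}\,\mathrm du,\qquad M>0,\quad\tau\ge0,\quad 0<D<1.$$

The stable process is the case $M=1$, $\tau=0$.

**Light kernels**: Let $\mathbb V$ be $(0,\infty)$ or $\mathbb R\setminus\{0\}$. A kernel assigns to each $v\in\mathbb V$ the law of a variable $Y_v$. We call it *light* if

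$$\frac{Y_v}{v}\xrightarrow{\ d\ }U\ \text{ as }|v|\to\infty,\qquad \sup_{v}\frac{\mathrm E|Y_v|^q}{(1+|v|)^q}<\infty\ \text{ for all }q>0, \tag{3}$$

where $P(U=0)=0$ and $P(U>0)>0$. The corresponding mixture is

$$F=\int P(Y_v\in\cdot\,)\,G(\mathrm dv). \tag{4}$$

This covers $G$ itself ($Y_v=v$), Erlang and Gaussian scale mixtures ($Y_v=vU$), and Gaussian location mixtures (for which $U=1$).

**Failure of regular variation**: Our first result needs no Poisson structure.

**Theorem 1** (No stability of regular variation). *Let $G=\sum_h\pi_h\delta_{X_h}$, where the $X_h$ are independent draws from $G_0$ on $\mathbb R$, independent of the weights, and infinitely many weights are positive. Let $y^*$ be the right endpoint of $G_0$. The following hold almost surely.*

*a) $\limsup_{y\uparrow y^*}\bar G(y-)/\bar G(y)=\infty$. Hence $G$ is in no maximum domain of attraction.*

*b) If $G_0$ is concentrated on $(0,\infty)$, then no mixture (4) with a light kernel has a regularly varying tail.*

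Part a) is a relative, for arbitrary weights, of Kesten's (1971) theorem that an infinite-mean random walk has steps that dwarf its previous position. The proof uses truncated means in the spirit of Erickson (1973).

Theorem 1 answers the question of Palacios Ramírez et al. for priors of this form: none of them preserves regular variation. It also shows that their Corollary 3 and Theorems 4a) and 5a), in the numbering of the arXiv version, do not hold as stated. The gap is that the factor $\bar G_0(y)^{o(1)}$ in (1) need not be slowly varying. Relation (1) itself is unaffected, so $G$ does have index $\alpha_0/D$ in the logarithmic sense of Li et al. (2019).

**The set of limits**: For a positive, increasing, differentiable function $W$, define its *local index* and its *order* by

$$\rho_W(x)=\frac{xW'(x)}{W(x)},\qquad \mathfrak m(W)=\sup\Big\{m\in\{0,1,2,\dots\}:\int_1^\infty\rho_W(x)^m\,\frac{\mathrm dx}{x}=\infty\Big\}. \tag{5}$$

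For the functions used below, $\rho_W$ is bounded, so $\mathfrak m(W)\ge1$ exactly when $W$ is unbounded. The phrase "at most $\infty$ support points" imposes no restriction.

**Theorem 2** (Limit laws of maxima). *Let $G$ be as in (2), where $\nu$ has a density that is regularly varying at zero with exponent $-1-D$, for some $D\in[0,1)$. Let $G_0$ belong to a maximum domain of attraction. Then, almost surely,*

$$\mathrm{Max}(G)=\{\text{nondegenerate laws with at most }\mathfrak m(\Phi)+1\text{ support points}\}.$$

*The inclusion $\subseteq$ holds for every $\nu$ and every non-atomic $G_0$.*

For the DP, $\rho_\Phi(\lambda)\sim1/\log\lambda$, so $\mathfrak m(\Phi)=1$. For NGG-$\mathcal N$, $\rho_\Phi\to D$, so $\mathfrak m(\Phi)=\infty$. This gives the following dichotomy.

**Corollary 3** (DP versus NGG-$\mathcal N$). *Let $G_0$ belong to a maximum domain of attraction. Almost surely, $\mathrm{Max}(G)$ is the set of two-point laws if $G$ is a DP, and the set of all nondegenerate laws if $G$ is NGG-$\mathcal N$.*

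The centering may be Pareto, Gaussian or uniform, with the same conclusion. Every intermediate order also occurs. If $\nu$ has density $u^{-1}\exp(|\log u|^\gamma)$ on $(0,1)$, with $0<\gamma<1$, then $\rho_\Phi(\lambda)\sim\gamma(\log\lambda)^{\gamma-1}$, and so $\mathfrak m(\Phi)=\lfloor1/(1-\gamma)\rfloor$.

**Example 1** (Pareto centering). Let $G$ be the stable process with $D=1/2$ and $\bar G_0(y)=1/y$ for $y\ge1$. The masses $\mu(y,2y]$ and $\mu(2y,\infty)$ are independent copies of a positive $1/2$-stable variable. Hence

$$\bar G(2y)/\bar G(y)\sim\mathrm{Beta}(1/2,1/2)\qquad\text{for every }y\ge1.$$

Regular variation with index $\alpha_0/D=2$ would force this ratio to tend to $1/4$. By Corollary 3, the maxima from one draw are asymptotically Fréchet along one sequence of sample sizes, Gaussian along another, and Poisson along a third.

### 2.2 On the sums of heavy-tailed NGG-mixtures

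Consider the model

$$\begin{cases}F\text{ is the mixture (4) with a light kernel},\\ G\text{ is NGG-}\mathcal N\text{ with centering }G_0\text{ on }\mathbb V,\\ \bar G_0\in\mathrm{RV}_{-\alpha_0},\quad\alpha_0>0.\end{cases} \tag{6}$$

When $\mathbb V=\mathbb R\setminus\{0\}$, we also assume that $G_0(-x)/\bar G_0(x)$ has a limit in $(0,\infty)$. Put

$$W(x)=\int\min(|v|,x)^{2D}\,G_0(\mathrm dv). \tag{7}$$

A Lévy measure on $\mathbb V$ is a measure $\Lambda$ with $\int\min(x^2,1)\,\Lambda(\mathrm dx)<\infty$. Its scale mixture by the kernel is $\Lambda^U(B)=\int P(xU\in B)\,\Lambda(\mathrm dx)$.

**Theorem 4** (Limit laws of sums). *Under (6), almost surely, $\mathrm{Sum}(F)$ is the set of nondegenerate infinitely divisible laws whose Lévy measure is $\Lambda^U$, for some Lévy measure $\Lambda$ with at most $\mathfrak m(W)$ support points in $\mathbb V$. The Gaussian variance and the shift are arbitrary.*

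By Karamata's theorem, $\rho_W(x)\to\max(2D-\alpha_0,0)$. There are thus three regimes.

- If $\alpha_0>2D$, then $\mathfrak m(W)=0$ and the only limits are Gaussian.
- If $\alpha_0<2D$, then $\mathfrak m(W)=\infty$. Taking $\Lambda(\mathrm dx)=x^{-1-\beta}\mathrm dx$ on $(0,\infty)$ shows that a single draw has stable limits of every index $\beta\in(0,2)$. If moreover $U=1$ and $\mathbb V=\mathbb R\setminus\{0\}$, then every nondegenerate infinitely divisible law is a limit, so $F$ is universal in the sense of Doeblin.
- If $\alpha_0=2D$, the slowly varying part of $\bar G_0$ decides. For $\bar G_0(x)\sim cx^{-2D}$ we get $\mathfrak m(W)=1$. For $\bar G_0(x)\sim x^{-2D}\exp\{(\log x)^\gamma\}$ with $0<\gamma<1$, we get $\rho_W(x)\sim\gamma(\log x)^{\gamma-1}$ and $\mathfrak m(W)=\lfloor1/(1-\gamma)\rfloor$. Every positive integer therefore occurs.

**Example 2** (Cauchy centering). Let $G_0$ be the Cauchy distribution, and let $F$ be either $G$ or its convolution with a Gaussian. Table 1 lists the limits. The middle row is the normalized inverse Gaussian process.

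*Table 1: Almost sure limits of sums under a Cauchy centering.*

| Discount | $\mathfrak m(W)$ | Nondegenerate limit laws |
|---|---|---|
| $0<D<1/2$ | $0$ | Gaussian |
| $D=1/2$ | $1$ | $c_0+c_1X+c_2P$, with $X$ Gaussian and $P$ Poisson, independent |
| $1/2<D<1$ | $\infty$ | All infinitely divisible laws |

**Example 3** (Scale–shape Erlang kernel). In their numerical work, Palacios Ramírez et al. use an Erlang kernel with shape $\lceil\sigma\rceil$ and scale $\sigma/\lambda$, and a centering with tail $(1+\sigma)^{-2}$. In the parameter $v=\sigma^2/\lambda$, this kernel is light with $U=1$, by the law of large numbers. The mixing measure is still NGG-$\mathcal N$, now with $\bar G_0(v)\sim1/(\lambda v)$. Hence Table 1 applies to that model too, with the limits restricted to laws without negative jumps.

## 3 Consequences and extensions

### 3.1 Multivariate variants

We now consider maxima from mixtures in dimension $d\ge1$. Operations on vectors are componentwise, and a law is nondegenerate if all its margins are.

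Let $G$ be NGG-$\mathcal N$ with centering $G_0$ on $(0,\infty)^d$, whose margins satisfy $\bar G_{0,j}\in\mathrm{RV}_{-\alpha_j}$ with $\alpha_j>0$. Choose $a_j(s)$ with $s\bar G_{0,j}\{a_j(s)\}\to1$, and assume that

$$\liminf_{s\to\infty}\,s\,G_0\{\mathbf a(s)B\}>0\qquad\text{for every nonempty open }B\subset(0,\infty)^d. \tag{8}$$

This is automatic for $d=1$. It also holds for the Gumbel copula with parameter $\theta>1$, the family used by Palacios Ramírez et al., since its exponent measure has a positive density.

Let $F$ be the mixture (4), where $\mathbf Y_{\mathbf v}$ has independent components given by light kernels on $(0,\infty)$, and let $\mathbf U$ be the limit of $\mathbf Y_{\mathbf v}/\mathbf v$.

**Theorem 5** (Maxima of multivariate NGG-mixtures). *In this setting, the following hold almost surely.*

*a) $\mathrm{Max}(F)\supseteq\mathrm{Max}(F')$ simultaneously for all laws $F'$ of products $\mathbf U\mathbf V'$, with $\mathbf V'$ in $(0,\infty)^d$ independent of $\mathbf U$.*

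*b) If $d=1$, then $\mathrm{Max}(F)$ contains the Fréchet laws of all indices. If also $U=1$, it contains every nondegenerate law.*

*c) If the kernels have densities, then every extreme value copula is a subsequential limit of the copulas of the componentwise maxima from $F$.*

Part a) says that one draw attains every limit available to any scale mixture of $\mathbf U$. For $d=2$, part c) implies that

$$\chi(u)=P\{F_2(Y_2)>u\mid F_1(Y_1)>u\}$$

has every number in $[0,1]$ as a limit point as $u\to1$. A draw therefore has no coefficient of tail dependence, even when the centering has one.

### 3.2 Posterior draws and Pitman–Yor mixtures

Almost sure statements pass to any law that is absolutely continuous with respect to the prior. When the kernels have densities, Theorems 1, 4 and 5 therefore hold for posterior draws at every sample size. If hyperparameters are random, they hold conditionally on those.

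The Pitman–Yor process with discount $D\in(0,1)$ is absolutely continuous with respect to the stable process (Pitman and Yor, 1997). Hence every statement above about NGG-$\mathcal N$ holds for it as well.

## 4 Concluding remarks

An NGG-$\mathcal N$ draw with a heavy-tailed centering has a tail of polynomial size, but the shape of that tail never settles. At arbitrarily large scales, a few atoms outweigh everything around them. The integral test (5) counts how many can do so at once, and this count determines the limit laws.

These results do not bear on how well NGG-mixtures fit data over the observed range. They do show that a fitted index $\alpha_0/D$ does not carry the Fréchet and stable approximations usually attached to a tail index. Shape mixtures of Pareto-type kernels are not covered by Theorem 1, since those kernels are not light.

Two questions remain open. Theorem 2 excludes Laplace exponents of index one, for which a typical increment comes from many small atoms. Also, our subsequences depend on the draw, and we have not quantified how large a sample must be before a given limit is approached.

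## Appendix

### A.1 Technical details and auxiliary lemmata

The letter $C$ denotes a finite constant that may change from line to line. For Karamata's theorems, see Bingham et al. (1989, Sections 1.5 and 1.7).

**Reduction to the stable process**: In the NGG-$\mathcal N$ case, the law of $N$ has a density proportional to $e^{-\tau\|\mu\|}$ with respect to its law for $\tau=0$. When $\tau=0$, changing $M$ only rescales $\mu$. In Theorems 4 and 5 we may therefore take $\Phi(\lambda)=\lambda^D$. Multiplying all weights by $c$ then multiplies the intensity by $c^D$, and for $f\ge0$,

$$\int f\,\mathrm d\mu\overset{d}{=}\Big(\int f^D\,\mathrm dG_0\Big)^{1/D}Z,\qquad \mathrm E\,e^{-\lambda Z}=e^{-\lambda^D}. \tag{9}$$

The stable variable $Z$ has a positive density on $(0,\infty)$ and finite negative moments of all orders, and $P(Z>z)\le Cz^{-D}$ for all $z>0$.

**Series form of the test**: For $\Phi$ in (2) and $W$ in (7), the local index $\rho$ is bounded by 2 and $x^{-2}\rho(x)$ is nonincreasing. Hence, for every $R>1$ and every integer $m\ge1$,

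$$\sum_{k\ge1}\rho(R^k)^m=\infty\iff m\le\mathfrak m. \tag{10}$$

**Lemma 1.** *Let $A_k$ be independent events with $\sum_kP(A_k)=\infty$. If $B_k\subset A_k$ and $P(B_k)\ge cP(A_k)$ for some $c>0$ and all large $k$, then $B_k$ occurs infinitely often with positive probability.*

*Proof.* Discard finitely many terms and put $\Sigma_n=\sum_{k\le n}P(A_k)$. The inequality of Kochen and Stone (1964) gives

$$P(B_k\text{ i.o.})\ge\limsup_n\frac{\{\sum_{k\le n}P(B_k)\}^2}{\sum_{j,k\le n}P(B_j\cap B_k)}\ge\lim_n\frac{c^2\Sigma_n^2}{\Sigma_n^2+\Sigma_n}=c^2.\qquad\square$$

**Lemma 2.** *Let $S$ be a subordinator with Laplace exponent $\Phi$, and let $0<l_1<r_1<\dots<l_m<r_m$. For all $\lambda>0$, the probability that $\lambda S$ visits every interval $(l_i,r_i)$ is at most $C\rho_\Phi(\lambda)^m$, where $C$ depends only on the intervals.*

*Proof.* Let $T$ be the hitting time of $(l,r)$ by $\lambda S$. On $\{T<\infty\}$ we have $\lambda S(T)\in[l,r]$. Differentiating the identity $\mathrm E\int_0^\infty e^{-\lambda S(t)}\mathrm dt=1/\Phi(\lambda)$ and using the strong Markov property at $T$,

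$$\frac{\lambda\Phi'(\lambda)}{\Phi(\lambda)^2}=\mathrm E\int_0^\infty\lambda S(t)e^{-\lambda S(t)}\,\mathrm dt\ge P(T<\infty)\,\frac{l\,e^{-r}}{\Phi(\lambda)}.$$

So $P(T<\infty)\le l^{-1}e^{r}\rho_\Phi(\lambda)$. After hitting $(l_i,r_i)$, the process visits the next interval only if its increments visit $(l_{i+1}-r_i,\,r_{i+1})$. The claim follows by the strong Markov property and induction. $\square$

The next lemma is deterministic. Let $\phi(x)=\min(x^2,1)$. For a distribution $G$ on $\mathbb V$ and $a>0$, define a probability measure $\kappa_a$ by

$$\int f\,\mathrm d\kappa_a=\frac1{z(a)}\int(f\phi)(v/a)\,G(\mathrm dv),\qquad z(a)=\int\phi(v/a)\,G(\mathrm dv).$$

Let $\mathcal K(G)$ be the set of probability measures on $\mathbb R$ that are weak limits of $\kappa_{a_k}$ for some $a_k\to\infty$. This set is weakly closed, and its members are concentrated on $\mathbb V\cup\{0\}$.

**Lemma 3.** *Let $G$ have infinite second moment, and let $F$ be its mixture with a light kernel. Then $\mathrm{Sum}(F)$ consists of the infinitely divisible laws with Gaussian variance $c\,\kappa\{0\}\,\mathrm EU^2$ and Lévy measure $c\Lambda^U$, where $c>0$, $\kappa\in\mathcal K(G)$, and $\Lambda(\mathrm dx)=\kappa(\mathrm dx)/\phi(x)$ on $\mathbb V$.*

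*Proof.* By (3), $F$ has infinite second moment, so its squared truncated mean is negligible compared with its truncated second moment. The classical convergence criterion (Gnedenko and Kolmogorov, 1954, Section 25) then takes the following form. The sums along $(n_k,a_k)$, suitably centered, have a nondegenerate limit if and only if $a_k\to\infty$ and

$$n_k\,\phi(x)\,F(a_k\,\mathrm dx)\ \longrightarrow\ s^2\delta_0(\mathrm dx)+\phi(x)\,\Pi(\mathrm dx) \tag{11}$$

weakly, the right side being a nonzero finite measure. The limit then has Gaussian variance $s^2$ and Lévy measure $\Pi$.

We work on the one-point compactification $\dot{\mathbb R}=\mathbb R\cup\{\infty\}$. For $f$ continuous on $\dot{\mathbb R}$, put $g(x,u)=(f\phi)(xu)/\phi(x)$, with $g(0,u)=f(0)u^2$ and $g(\infty,u)=f(\infty)$. This function is continuous wherever $u\ne0$, and $|g(x,u)|\le\|f\|_\infty(1+u^2)$. Hence $h(x)=\mathrm E\,g(x,U)$ is continuous on $\dot{\mathbb R}$. We claim that if $a_k\to\infty$ and $\kappa_{a_k}\to\kappa$ on $\dot{\mathbb R}$, then

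$$\frac1{z(a_k)}\int(f\phi)(y/a_k)\,F(\mathrm dy)\longrightarrow\int h\,\mathrm d\kappa. \tag{12}$$

Since $a^2z(a)\to\infty$, we can choose $L_k\to\infty$ with $L_k^2=o\{a_k^2z(a_k)\}$. By (3), the parameters with $|v|\le L_k$ contribute $o(1)$ both to the left side of (12) and to $\int h\,\mathrm d\kappa_{a_k}$. It thus suffices to show that

$$\sup_{|v|>L_k}\big|\mathrm E\,g(v/a_k,\,Y_v/v)-h(v/a_k)\big|\to0.$$

By compactness, it is enough to check this along subsequences with $|v_k|\to\infty$ and $v_k/a_k\to x\in\dot{\mathbb R}$. Both terms then tend to $h(x)$, because $Y_{v_k}/v_k$ converges in law to $U\neq0$ and its square is uniformly integrable. This proves (12). In other words, $\phi(x)F(a_k\,\mathrm dx)/z(a_k)$ converges on $\dot{\mathbb R}$ to the nonzero finite measure

$$\kappa\{0\}\,\mathrm EU^2\,\delta_0+\phi\,\Lambda^U+\kappa\{\infty\}\,\delta_\infty.$$

Given $\kappa\in\mathcal K(G)$ and $c>0$, the choice $n_k=\lceil c/z(a_k)\rceil\to\infty$ now yields (11) with the stated limit. Conversely, suppose (11) holds, and pass to a subsequence along which $\kappa_{a_k}\to\kappa$ on $\dot{\mathbb R}$. Comparing total masses gives $n_kz(a_k)\to c\in(0,\infty)$. Comparing the two limits then gives $\kappa\{\infty\}=0$ and the stated form of $s^2$ and $\Pi$. $\square$

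### A.2 Proofs of main results

**Proof of Theorem 1**:

a) Condition on the weights and list the positive ones as $p_1\ge p_2\ge\cdots$, with locations $X_1,X_2,\dots$. The variables $T_j=\bar G_0(X_j)$ are independent and uniform, and almost surely $\bar G(X_j)=\sum_ip_i\mathbf 1(T_i<T_j)$ for all $j$. Put

$$r_j=\sum_{i>j}p_i,\qquad s_j=\frac{p_j}{\sum_i\min(p_i,p_j)}=\frac{p_j}{jp_j+r_j}.$$

The sequence $s_j$ is nonincreasing and at most 1. If it were summable, monotonicity would give $js_j\to0$, and hence $s_j\sim p_j/r_j\ge\log(r_{j-1}/r_j)$. The last terms have an infinite sum because $r_j\to0$. Therefore $\sum_js_j=\infty$.

Fix $\delta\in(0,1)$, and let $J$ be the first $j$ with $T_j\le\delta^2s_j$. It is finite by the second Borel–Cantelli lemma. Given $J=j$, each $T_i$ with $i\ne j$ is stochastically at least as large as a uniform variable. So

$$\Sigma=\sum_{i\ne J}\min(p_i,p_J)\,\mathbf 1(T_i\le\delta^2s_J)$$

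has conditional mean at most $\delta^2p_j$. By Markov's inequality, $\Sigma<\delta p_J$ with probability at least $1-\delta$. On that event no index with $p_i\ge p_J$ contributes to $\Sigma$, and hence

$$\bar G(X_J)\le\Sigma<\delta p_J\le\delta\,\bar G(X_J-),\qquad \bar G_0(X_J)\le\delta^2.$$

Taking $\delta=2^{-k}$ and applying the first Borel–Cantelli lemma proves that the limit superior is infinite. Membership of a maximum domain of attraction requires $\bar G(y-)/\bar G(y)\to1$ (Leadbetter et al., 1983, Theorem 1.7.13).

b) Fix a draw for which a) holds, and suppose that $\bar F\in\mathrm{RV}_{-\alpha}$. By (3), there are $u,c>0$ with $P(Y_v>uv)\ge c$ for large $v$. Thus $\bar F(uy)\ge c\,\bar G(y)$, and so $\bar G(y)\le C\bar F(y)$, for large $y$.

Fix $q>\alpha$. By Karamata's theorem, for large $y$,

$$\int_{(0,y]}(1+v)^q\,G(\mathrm dv)\le1+q\int_0^y(1+v)^{q-1}\bar G(v)\,\mathrm dv\le Cy^q\bar F(y).$$

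For $A>1$, Markov's inequality and (3) now give $\bar F(Ay)\le\bar G(y)+CA^{-q}\bar F(y)$, with $C$ independent of $A$. Hence

$$\liminf_{y\to\infty}\bar G(y)/\bar F(y)\ge A^{-\alpha}-CA^{-q},$$

which is positive for large $A$. So $y^*=\infty$ and $\bar G\asymp\bar F$. Then $\bar G(y/2)/\bar G(y)$ is bounded, contradicting a). $\square$

**Proof of Theorem 2**:

*No other laws occur.* We may assume that $m=\mathfrak m(\Phi)+1$ is finite. The process $S(t)=\mu\{v:\bar G_0(v)\le t\}$, $0\le t\le1$, is a subordinator with exponent $\Phi$. Each value $\mu(y,\infty)$ equals $S(t)$ or $S(t-)$ at $t=\bar G_0(y)$, so it lies in the closure of the range of $S$.

Consider any $m$ open intervals with positive rational endpoints and disjoint closures. By Lemma 2 and (10), almost surely $2^jS$ visits all of them for only finitely many $j$. Fix a draw for which this holds for every such family.

Suppose that $H\in\mathrm{Max}(G)$ has at least $m+1$ support points. Then it has continuity points $x_1,\dots,x_m$ with $0<H(x_1)<\dots<H(x_m)<1$, and along the defining sequence

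$$\frac{n_k}{\|\mu\|}\,\mu(a_kx_i+b_k,\infty)\to-\log H(x_i),\qquad i=1,\dots,m.$$

Write $n_k/\|\mu\|=c_k2^{j_k}$ with $c_k\in[1,2)$, and pass to a subsequence along which $c_k\to c$. For all large $k$, the process $2^{j_k}S$ then visits any given neighborhoods of the $m$ distinct positive numbers $-c^{-1}\log H(x_i)$. This is a contradiction.

*All the stated laws occur.* Let $\nu'$ be the density of $\nu$. By Karamata's theorems, $\Phi$ is regularly varying with exponent $D$, and as $\lambda\to\infty$,

$$\Phi(\lambda)\sim\Gamma(1-D)\,\nu(1/\lambda,\infty),\qquad\lambda\Phi'(\lambda)\sim\Gamma(1-D)\,\lambda^{-1}\nu'(1/\lambda). \tag{13}$$

Since $G_0$ is in a maximum domain of attraction and $\Phi(\lambda)\to\infty$, there are $a_\lambda>0$ and $b_\lambda$ with

$$\Phi(\lambda)\,\bar G_0(a_\lambda x+b_\lambda)\to\psi(x) \tag{14}$$

on an open interval where $\psi$ is finite, positive and strictly decreasing (de Haan and Ferreira, 2006, Theorem 1.1.6). Let $N_\lambda$ be the image of $N$ under $(u,v)\mapsto(\lambda u,(v-b_\lambda)/a_\lambda)$, and let $\mu_\lambda$ be the measure built from $N_\lambda$ as in (2).

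Let $H$ have support $x_0<\dots<x_m$, with $m$ finite and $1\le m\le\mathfrak m(\Phi)$. After a change of location and scale, these points lie in the interval of (14). Put $w_i=\log\{H(x_i)/H(x_{i-1})\}$, so that $-\log H(x)=\sum_{i:\,x_i>x}w_i$ for $x\ge x_0$. For small $\varepsilon>0$, the boxes

$$Q_i=(w_i-\varepsilon,w_i+\varepsilon)\times(x_i-\varepsilon,x_i+\varepsilon),\qquad i=1,\dots,m, \tag{15}$$

and $Q_0=(1/\varepsilon,\infty)\times(x_0-\varepsilon,x_0+\varepsilon)$ are disjoint. Consider three independent events:

1. $N_\lambda$ has exactly one point in each of $Q_1,\dots,Q_m$.
2. $N_\lambda$ has a point in $Q_0$.
3. The points of $N_\lambda$ outside $Q_0\cup\dots\cup Q_m$ that are located to the right of $x_0-\varepsilon$ have total weight less than $\varepsilon$.

Call the first event $A_\lambda$, and call the intersection of all three $B_\lambda$.

By (13) and (14), each of $Q_1,\dots,Q_m$ has intensity of order $\lambda^{-1}\nu'(1/\lambda)/\Phi(\lambda)\asymp\rho_\Phi(\lambda)$. Hence $P(A_\lambda)\asymp\rho_\Phi(\lambda)^m$. The intensity of $Q_0$ tends to a positive constant, so the second event has probability bounded away from zero. The third event contains $\{X_\lambda<\varepsilon\}$, where $X_\lambda=\mu_\lambda(x_0-\varepsilon,\infty)$. For $t>0$,

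$$P(X_\lambda<\varepsilon)\ge\mathrm E\,e^{-tX_\lambda}-e^{-t\varepsilon}\longrightarrow e^{-\psi(x_0-\varepsilon)t^D}-e^{-t\varepsilon},$$

and the limit is positive for large $t$ because $D<1$. Thus $P(B_\lambda)\ge cP(A_\lambda)$ for some $c>0$ and all large $\lambda$.

For large $R$, the events $A_{R^k}$ involve disjoint ranges of weights of $N$, so they are independent. By (10) and Lemma 1, $B_{R^k}$ occurs infinitely often with positive probability. Now $B_\lambda$ depends only on the points located in a right half-line whose $G_0$-measure tends to zero. By Kolmogorov's zero–one law, that probability is one.

Letting $\varepsilon\to0$ along a sequence, we obtain almost surely a sequence $\lambda_k\to\infty$ with

$$\mu_{\lambda_k}(x,\infty)\to-\log H(x)\in[0,\infty]\qquad\text{for all }x\notin\{x_0,\dots,x_m\}.$$

With $n_k=\lceil\lambda_k\|\mu\|\rceil$, this says that $n_k\bar G(a_{\lambda_k}x+b_{\lambda_k})\to-\log H(x)$. Equivalently, $G^{n_k}(a_{\lambda_k}x+b_{\lambda_k})\to H(x)$, so $H\in\mathrm{Max}(G)$ almost surely. Countably many such $H$ are dense in the stated set, and $\mathrm{Max}(G)$ is closed among nondegenerate laws. $\square$

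**Proof of Theorem 4**:

By (9), $\int\min(v^2,a^2)\,\mu(\mathrm dv)$ has the law of $W(a)^{1/D}Z$. If $W$ is bounded, then $\mathfrak m(W)=0$ and $F$ has finite, positive variance almost surely. The result then follows from the central limit theorem and convergence of types.

Assume now that $W$ is unbounded. Then $\alpha_0\le2D$, and $G$ has infinite second moment almost surely. By Lemma 3, it suffices to prove that almost surely

$$\mathcal K(G)=\{\text{probability measures on }\mathbb V\cup\{0\}\text{ with at most }\mathfrak m(W)\text{ support points in }\mathbb V\}. \tag{16}$$

Write $\rho=\rho_W$. Let $N_a$ be the image of $N$ under $(u,v)\mapsto(a^2W(a)^{-1/D}u,\,v/a)$, with associated measure $\mu_a$. Then $\kappa_a$ is the normalization of $\phi\mu_a$. The intensity of $N_a$ is $\nu(\mathrm du)\,\Gamma_a(\mathrm dx)$, where $\Gamma_a(B)=a^{2D}G_0(aB)/W(a)$. By (7) and regular variation,

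$$\int\phi^D\,\mathrm d\Gamma_a=1,\qquad\Gamma_a\{|x|>\varepsilon\}\asymp\rho(a),\qquad\Gamma_a(I)\asymp\rho(a), \tag{17}$$

for each $\varepsilon>0$ and each bounded open interval $I$ with closure in $\mathbb V$.

*The inclusion $\subseteq$ in (16).* We may assume that $m=\mathfrak m(W)+1$ is finite, so that $\rho(a)\to0$. Fix disjoint intervals $I_1,\dots,I_m$ as in (17) with rational endpoints, and a rational $\varepsilon>0$.

Let $\xi$ be the integral of $\phi$ against $\mu_a$ over the complement of these intervals. The variables $\xi,\mu_a(I_1),\dots,\mu_a(I_m)$ are independent. By (9) and (17), $\xi$ has the law of $\{1-o(1)\}Z$. If $\kappa_a(I_i)>\varepsilon$, then $\mu_a(I_i)>\varepsilon\xi$. Conditioning on $\xi$, we get for large $a$

$$P\Big\{\min_i\kappa_a(I_i)>\varepsilon\Big\}\le\mathrm E\prod_{i=1}^m\frac{C\,\Gamma_a(I_i)}{(\varepsilon\xi)^{D}}\le C\rho(a)^m\,\mathrm EZ^{-mD}.$$

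By (10), almost surely each of these countably many events occurs for only finitely many $a=2^j$.

Suppose that $\kappa_{a_k}\to\kappa$, where $\kappa$ has distinct support points $x_1,\dots,x_m$ in $\mathbb V$. Write $a_k=c_k2^{j_k}$ with $c_k\in[1,2)$, and pass to a subsequence along which $c_k\to c$. Since $\phi(x)\le\phi(c_kx)\le4\phi(x)$, we have $\kappa_{2^{j_k}}(c_kB)\ge\kappa_{a_k}(B)/4$ for every Borel set $B$. So $\liminf_k\kappa_{2^{j_k}}(I_i)>0$ for any open intervals $I_i\ni cx_i$. This contradicts the previous paragraph.

*The inclusion $\supseteq$ in (16).* Fix a finite $m$ with $1\le m\le\mathfrak m(W)$, distinct points $x_1,\dots,x_m\in\mathbb V$, and weights $w_1,\dots,w_m>0$. Fix also $w_0\ge0$, with $w_0=0$ if $\alpha_0<2D$. Let $\kappa$ be the normalization of

$$w_0\delta_0+\sum_{i=1}^mw_i\phi(x_i)\delta_{x_i}.$$

Countably many such measures are dense in the right side of (16); when $\alpha_0<2D$, this uses $\mathfrak m(W)=\infty$. So it suffices to show that $\Delta=\liminf_{a\to\infty}\mathrm{dist}(\kappa_a,\kappa)$ vanishes almost surely, where dist is the bounded Lipschitz distance.

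Take the boxes (15) with $\varepsilon$ small, and let $A_a$ be the event that $N_a$ has exactly one point in each. By (17), $P(A_a)\asymp\rho(a)^m$. Let $\mu_a'$ be the measure built from the points outside the boxes. It is independent of $A_a$. Let $B_a$ be the intersection of $A_a$ with the event

$$\Big|\int\phi\,\mathrm d\mu_a'-w_0\Big|<\varepsilon,\qquad\int_{|x|>\varepsilon}\phi\,\mathrm d\mu_a'<\varepsilon. \tag{18}$$

If $w_0=0$, then (18) has probability at least $P(Z<\varepsilon)>0$, since $\mu_a'\le\mu_a$. If $w_0>0$, then $\alpha_0=2D$ and $\rho(a)\to0$. By (17), with probability tending to one we then have $\mu_a'=\mu_a$ and $\mu_a\{|x|>\varepsilon\}<\varepsilon$. So the probability of (18) tends to $P(|Z-w_0|<\varepsilon)>0$.

For large $R$, the events $A_{R^k}$ involve disjoint sets of locations, so they are independent. By (10) and Lemma 1, $B_{R^k}$ occurs infinitely often with positive probability. On $B_a$ we have $\mathrm{dist}(\kappa_a,\kappa)\le C\varepsilon$, with $C$ depending only on the $x_i$ and $w_i$. Hence $P(\Delta\le C\varepsilon)>0$ for all small $\varepsilon$.

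Finally, $G$ has infinite second moment, so deleting the points of $N$ located in a bounded set changes $\kappa_a$ by $o(1)$ in total variation. By Kolmogorov's zero–one law, $\Delta$ is almost surely constant, and therefore zero. $\square$

**Proof of Theorem 5**:

a) Fix $q>\max_j\alpha_j/D$, and now let $\phi(\mathbf x)=\min(1,\max_jx_j^q)$. Since $a_j$ is regularly varying with exponent $1/\alpha_j$,

$$s^{1/D}\max_ja_j(s)^{-q}\to0. \tag{19}$$

Let $N_s$ be the image of $N$ under $(u,\mathbf v)\mapsto(s^{1/D}u,\mathbf v/\mathbf a(s))$, with associated measure $\mu_s$. Its intensity is $\nu(\mathrm du)\,\Gamma_s(\mathrm d\mathbf x)$, where $\Gamma_s(B)=sG_0\{\mathbf a(s)B\}$. Karamata's theorem, applied to each margin, shows that $\int\phi^D\,\mathrm d\Gamma_s$ stays bounded.

Fix $\Lambda=\sum_{i=1}^mw_i\delta_{\mathbf x_i}$, with positive weights at distinct points of $(0,\infty)^d$. Take boxes of half-width $\varepsilon$ around the points $(w_i,\mathbf x_i)$. Their intensities are bounded, and by (8) they are bounded away from zero. So the event $A_s$ that each box holds exactly one point has probability bounded away from zero. By (9), the same is true of the independent event that the points outside the boxes contribute less than $\varepsilon$ to $\int\phi\,\mathrm d\mu_s$.

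For large $R$, the events $A_{R^k}$ with $k$ large involve disjoint sets of locations. Lemma 1 thus gives $\liminf_s\mathrm{dist}(\phi\mu_s,\phi\Lambda)\le C\varepsilon$ with positive probability. By (19), this limit inferior does not depend on the points of $N$ located in any bounded set. It is therefore almost surely constant, and so equals zero.

Choose $s_k\to\infty$ with $\phi\mu_{s_k}\to\phi\Lambda$. Put $\mathbf a_k=\mathbf a(s_k)$ and $n_k=\lceil s_k^{1/D}\|\mu\|\rceil$. For $\mathbf y\in(0,\infty)^d$,

$$n_k\{1-F(\mathbf a_k\mathbf y)\}=\{1+o(1)\}\int g_k\,\mathrm d\mu_{s_k},\qquad g_k(\mathbf x)=P(\mathbf Y_{\mathbf a_k\mathbf x}\not\le\mathbf a_k\mathbf y).$$

By Markov's inequality and (3),

$$g_k(\mathbf x)\le C\big\{\phi(\mathbf x)+\max_ja_j(s_k)^{-q}\big\},$$

with $C$ depending on $\mathbf y$. Together with (19), this shows that the integral outside any neighborhood of $\{\mathbf x_1,\dots,\mathbf x_m\}$ tends to zero. For $\mathbf y$ outside countably many hyperplanes, (3) also gives $g_k(\mathbf x^{(k)})\to P(\mathbf U\mathbf x_i\not\le\mathbf y)$ whenever $\mathbf x^{(k)}\to\mathbf x_i$. Hence $F^{n_k}(\mathbf a_k\,\cdot\,)$ converges weakly to the law on $[0,\infty)^d$ given by

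$$H_\Lambda(\mathbf y)=\exp\Big\{-\int P(\mathbf U\mathbf x\not\le\mathbf y)\,\Lambda(\mathrm d\mathbf x)\Big\}.$$

This is the law of the maximum of $\mathbf 0$ and a Poisson$(\|\Lambda\|)$ number of copies of $\mathbf U\mathbf V'$, with $\mathbf V'\sim\Lambda/\|\Lambda\|$. It is nondegenerate and depends continuously on $\Lambda$. By density and closedness, almost surely $H_\Lambda\in\mathrm{Max}(F)$ for all nonzero finite measures $\Lambda$ on $(0,\infty)^d$.

Given $F'$, let $\Lambda_n$ be $n$ times the law of $\mathbf V'$. Then

$$\sup_{\mathbf y}|H_{\Lambda_n}(\mathbf y)-F'(\mathbf y)^n|\le\sup_{0\le p\le1}|e^{-np}-(1-p)^n|\to0.$$

So every member of $\mathrm{Max}(F')$ is a limit of relocated and rescaled laws $H_{\Lambda_n}$, and it belongs to $\mathrm{Max}(F)$.

b) and c) Fix an extreme value copula, and let $\mathbf Z$ have this copula and unit Fréchet margins. Its distribution function is $\exp\{-\ell(1/\mathbf z)\}$, where $\ell$ is continuous, homogeneous of degree one, and bounded by the sum of its arguments. For $r>0$, let $F'$ be the law of $\mathbf U\mathbf Z^r$. By dominated convergence,

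$$n\{1-F'(n^r\mathbf z^r)\}=n\,\mathrm E\big[1-\exp\{-\ell(\mathbf U^{1/r}/\mathbf z)/n\}\big]\to\mathrm E\,\ell(\mathbf U^{1/r}/\mathbf z).$$

By a), $\mathrm{Max}(F)$ contains the law $H_r$ with $H_r(\mathbf z^r)=\exp\{-\mathrm E\,\ell(\mathbf U^{1/r}/\mathbf z)\}$. Its margins are Fréchet with index $1/r$, which proves the first claim of b). For the second, apply a) with $F'$ a law on $(0,\infty)$ that attains every nondegenerate limit. Such a law exists by Corollary 3.

Weak convergence of laws with continuous margins, to a law with continuous margins, implies convergence of their copulas. So the copula of $H_r$ is a subsequential limit of the copulas of the maxima from $F$. It is the extreme value copula associated with

$$\ell_r(\mathbf x)=\mathrm E\,\ell\big(\mathbf x\,\mathbf U^{1/r}/\mathrm E\,\mathbf U^{1/r}\big).$$

By dominated convergence, $\ell_r\to\ell$ as $r\to\infty$. The set of subsequential limits is closed, and c) follows. $\square$
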